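# Faster Exact Link Scheduling by Randomization

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A Las Vegas algorithm is given for finding a minimum length schedule in a network with $n$ stations and $m$ links, where each link must be active for a prescribed time and the active links must form a matching. For integer demands bounded by a polynomial in $n$, the expected number of arithmetic operations is $\tilde O(mn)$. This is optimal up to logarithmic factors among algorithms that list their matchings explicitly. For arbitrary rational demands the algorithm is strongly polynomial and uses an expected $\tilde O(m^2n)$ operations. The earlier, deterministic, bounds of Hajek and Sasaki and of Ogier are $O(mn^5)$ and $O(mn^4)$.**

## I. Introduction

Hajek and Sasaki [12] studied radio networks in which a station takes part in at most one conversation at a time. They showed that a shortest schedule meeting a given demand on every link can be found in $O(mn^5)$ operations, and they reported an improvement to $O(mn^4)$ by Ogier [17]. We know of no better bound in print. As in [12], arithmetic operations and comparisons have unit cost. The notation $\tilde O$ hides powers of $\log n$.

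Section II states our result: with randomization, $\tilde O(m^2n)$ operations suffice in general, and $\tilde O(mn)$ suffice for polynomially bounded integer demands. The second bound matches the worst-case size of the output. We use a recent near-linear time algorithm for cut trees [20], [26] as a subroutine.

That subroutine leaves two obstacles. First, it is fast only for weights of low precision, whereas subtracting matchings exactly can create very long fractions. Second, a schedule may need $\Omega(m)$ matchings, so we cannot afford to read the whole network once per matching. Section III removes the first obstacle by writing the demand as a sum of two oppositely perturbed halves, and the second by writing it as a sum of sparse feasible demands. Section IV assembles the algorithm, and Section V discusses consequences and limitations.

## II. Link Schedules and Perfect Matchings

### A. The Problem and the Result

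Let $(N,E)$ be a graph with $n\ge3$ nodes, $m$ links and no isolated node, and let $f\in R_+^E$ be a nonzero demand vector. We identify a matching with its indicator vector. A *schedule* for $f$ is an expression $f=\sum_i t_iM_i$ with matchings $M_i$ and durations $t_i\geq0$. Its length is $\sum_i t_i$, and $\tau(f)$ is the least possible length.

*Proposition 1:* A Las Vegas algorithm computes $\tau(f)$ and a schedule for $f$ of length $\tau(f)$, with the following bounds on the expected number of operations.

a) For rational demands the bound is $\tilde O(m^2n)$, and the algorithm is strongly polynomial.

b) For integer demands at most $W$ the bound is $mn\log^{O(1)}(nW)$.

*Example 1:* Join two disjoint odd cycles of $n/2$ nodes each by a set $F$ of at least $n$ links. For $e\in F$ let $M_e$ be the perfect matching that consists of $e$ and cycle links, and put $f=\sum_{e\in F}M_e$. The demands are integers at most $m$, and $\tau(f)=|F|$. A shortest schedule keeps every node busy, so each of its matchings is perfect and meets $F$. The total demand on $F$ is $|F|$, so each meets $F$ exactly once. The schedule therefore has at least $m-n$ different matchings of $n/2$ links each, and listing them takes $\Omega(mn)$ operations.

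*Remark:* Polynomial solvability is due to Grötschel, Lovász and Schrijver [11]. Other combinatorial algorithms for this problem or close relatives are those of Padberg and Wolsey [19], Barahona [2], Chen, Zang and Zhao [4], and Vazirani [25], the last of which uses $O(n^3m^2)$ maximum flows. Faster flow algorithms speed up these methods, and a careful implementation might approach the bound in a). But a method that examines the whole network for each matching needs order $m^2$ operations even with linear time exact cuts. We regard b) as the main gain.

### B. The Perfect Matching Cone

Let $V$ be a set of even size. Vectors are indexed by pairs of nodes, called edges, and the support of a vector is viewed as a graph on $V$. Let $\delta(S)$ be the set of edges leaving $S$, and let $\deg x$ be the vector of degrees $x(\delta(v))$. For $w\ge0$ let $\mu(w)$ be the minimum of $w(\delta(S))$ over sets $S$ of odd size. An odd set is *nontrivial* if it and its complement $\bar S$ have at least three nodes each.

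A vector $x$ is *regular* if its degrees have a common value $\lambda(x)$. Its *slacks* are then
$$\sigma_e(x)=x_e,\qquad \sigma_S(x)=x(\delta(S))-\lambda(x)\quad(|S|\text{ odd}).$$
We write $\sigma$ for a slack of either kind. For a perfect matching $M$, each $\sigma(M)$ is an integer between $0$ and $|V|/2$, and each $\sigma_S(M)$ is even. By Edmonds' theorem [6], the cone $C$ generated by the perfect matchings consists of the regular vectors with nonnegative slacks. For $x\in C$ put
$$\operatorname{face}(x)=\{u\in C:\ \sigma(u)=0\text{ whenever }\sigma(x)=0\}.$$

Let $d(f)$ be the largest degree of $f$. Given $\lambda\geq d(f)$, take two copies of the network, both weighted by $f$, and join each node to its copy by an edge that brings its degree up to $\lambda$. A matching of the network, used in both copies, extends to a perfect matching. Hence this *doubled vector* lies in $C$ exactly when $\lambda\ge\tau(f)$. Writing it as a combination of perfect matchings and restricting to one copy gives a schedule of length $\lambda$. Doubling changes $n$ and $m$ by constant factors, so except in Section IV-A we let $n=|V|\geq6$ and let $m$ bound the size of the support.

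The symbol poly denotes a polynomial in $n$. An integer vector is *small* if its entries are at most poly in magnitude. "With high probability" means with probability at least $1-n^{-c}$ for any prescribed constant $c$. We use the following known facts.

(F1) In a graph of size $k$ with integer weights in $[0,U]$, a minimum odd cut can be found in expected time $k\log^{O(1)}(kU)$. It is read off a Gomory–Hu tree [18], which is computed by [20, Theorem 1.1 and footnote 2] with the Las Vegas flow algorithm of [26].

(F2) One search of Edmonds' matching algorithm takes $\tilde O(k)$ time [24]. It finds an augmenting path or, if the matching is maximum, all nodes missed by some maximum matching.

(F3) A *brick* is a 3-connected graph $H$ such that $H-u-v$ has a perfect matching for all $u\ne v$. A connected nonbipartite graph whose edges all lie in perfect matchings is a brick if and only if every nontrivial odd set $S$ has $\sigma_S(M)>0$ for some perfect matching $M$ of the graph [7], [13].

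(F4) A graph $H$ is *elementary* if the union of its perfect matchings is a connected spanning subgraph. In that case "$u=v$ or $H-u-v$ has no perfect matching" is an equivalence relation. For each class $X$, the graph $H-X$ has exactly $|X|$ components, all odd [14, Section 5.2].

(F5) A nonnegative regular vector with bipartite support can be written as a nonnegative combination of at most $m$ perfect matchings in expected time $\tilde O(mn)$ [10].

We say that $x\in C$ has *margin* $\alpha>0$ if its support is connected and nonbipartite, and every edge of the support and every nontrivial odd set has slack at least $\alpha$. By (F3), the support is then a brick.

We also need to correct degrees. In each component of a graph $H$ choose a spanning tree and, if possible, one more edge closing an odd cycle. Solving the degree equations on these edges, from the leaves inward, gives a linear map $R_H$ computable in linear time. If $b$ is the degree vector of some real vector supported on $H$, then
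$$\deg R_Hb=b,\qquad \|R_Hb\|_1\le n\|b\|_1. \tag{2.1}$$
Moreover, $2R_Hb$ is integral if $b$ is. If $H$ is connected and nonbipartite, every $b$ qualifies. In that case fix a node $v_0$ and put
$$\pi_H(h)=h+R_H\big(h(\delta(v_0))\mathbf 1-\deg h\big).$$
This linear map makes any vector regular, changes only entries in $H$, and fixes regular vectors.

### C. Packings and Contractions

A *packing* of $w\ge0$ is a list of terms $(t_i,M_i)$, with $t_i>0$ and $M_i$ a perfect matching, such that $\sum t_iM_i\le w$. Its *value* is $\sum t_i$. If $w\in C$, its *loss* is $\lambda(w)-\sum t_i$. A packing of loss zero has $\sum t_iM_i=w$ and is called a *decomposition*.

*Lemma 1:* a) If $w,b\ge0$, a packing of $w+b$ can be trimmed to a packing of $w$ while lowering its value by at most $\|b\|_1$.

b) Let $x\in C$ have a packing with fewer than $B$ terms and loss at most $\epsilon$. Put $x^+=x-\sum\max\{t_i-\epsilon,0\}M_i$. Then $\lambda(x^+)\le B\epsilon$, and each slack satisfies either $\sigma(x^+)=\sigma(x)$ or $\epsilon\le\sigma(x^+)\le\sigma(x)$. In particular $x^+\in C$.

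*Proof:* For a), treat each edge in turn and shorten terms containing it until its excess is gone.

For b), write $x^+=r+\sum\min\{t_i,\epsilon\}M_i$, where $r\geq0$ is regular of degree at most $\epsilon$. This bounds $\lambda(x^+)$. Also $\sigma_e(r)\ge0$ and $\sigma_S(r)\ge-\epsilon$. If a slack has changed, then $\sigma(M_i)>0$ for some $i$ with $t_i>\epsilon$. That term contributes at least $\epsilon$ to an edge slack and at least $2\epsilon$ to a cut slack. ∎

To *split* $w$ at a nontrivial odd set $S$ is to form $w/S$ and $w/\bar S$. Here $w/S$ is obtained by shrinking $S$ to one node, deleting loops and merging parallel edges, whose weights are added. Repeated splitting produces *pieces*. The gluing below is the one in Schrijver's proof of Edmonds' theorem [22].

*Lemma 2:* Let $w\ge0$ have $k$ edges in its support.

a) $\mu(w)\ge\mu(w/S)+\mu(w/\bar S)-w(\delta(S))$.

b) Packings of $w/S$ and $w/\bar S$ with values $v_1,v_2$ can be glued into a packing of $w$ with value at least $v_1+v_2-w(\delta(S))$.

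c) If $w\in C$ and $\sigma_S(w)=0$, both contractions lie in their cones. Every perfect matching in $\operatorname{face}(w/S)$ is the contraction of one in $\operatorname{face}(w)$.

d) Suppose $w$ is split repeatedly, with terms possibly subtracted between splits. There are fewer than $n/2$ splits, the sizes of their smaller sides sum to $O(n\log n)$, and $O(k+n\log n)$ edges in all are reduced to zero. Gluing back a total of $J$ terms adds $O(k+n\log n)$ terms and takes $\tilde O(n(J+k+n))$ operations.

*Proof:* a) Let $T$ be odd. After complementing $T$ if necessary, $T\cap S$ and $T\cup S$ are odd, and they define odd cuts of the two contractions. Apply submodularity of the cut function.

b) In each contraction, represent each edge at the shrunken node by an interval. Divide it into subintervals of lengths $w_e$, one for each original edge $e$ merged into it. Lay the terms using the merged edge end to end from the left. The two subintervals of $e$ are then covered in initial segments of lengths $a_e,b_e\le w_e$. Overlaying them gives perfect matchings through $e$ of total duration $\min\{a_e,b_e\}\ge a_e+b_e-w_e$. Sum over $e\in\delta(S)$.

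c) The first assertion follows from Edmonds' theorem. A matching in $\operatorname{face}(w/S)$ occurs in some decomposition of $w/S$. Glue this to any decomposition of $w/\bar S$. The result is a decomposition of $w$, so its terms lie in $\operatorname{face}(w)$, and one of them contracts to the given matching.

d) The number of nodes minus two is additive under splitting. This gives the first two assertions, by the usual charging to the smaller side.

Suppose a cut has $q$ support edges, and the two shrunken nodes have $d_1\ge d_2$ neighbors. A glued term ends either where an old term ends or at one of the $q-d_1$ internal division points on the first side. So gluing adds at most $q-d_1$ terms. The split changes the total number of edges by $d_2-(q-d_1)$, and $d_2$ is at most the size of the smaller side. Summing over splits bounds both the added terms and the vanishing edges.

Store matchings in persistent search trees, and insert the smaller side of each glued matching into the larger. This gives the time bound. ∎

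## III. Decomposition of Vectors with a Margin

The lemmas of this section will also be applied to pieces. In that case poly, the hidden logarithms and "high probability" continue to refer to the size of the original network.

### A. Sparse Vectors

*Lemma 3:* If $x$ has margin $\lambda(x)/\mathrm{poly}$ and $k$ edges in its support, then with high probability a decomposition with $O(k+n\log n)$ terms can be found in $\tilde O(k^2)$ operations.

*Proof:* Let $H$ be the support and let $A$ be a large polynomial. Draw $h$ uniformly from the box $\{-A,\dots,A\}^H$. Choose $\eta=\lambda(x)/\mathrm{poly}$ so small that both vectors
$$x/2\pm\eta\,\pi_H(h)$$
lie in $C$ and have support $H$, for every $h$. They sum to $x$ and have the same distribution. It therefore suffices to decompose $z=x/2+\eta\pi_H(h)$ with high probability. We use the following version of the peeling method of [11], [12], [25], starting from a fixed perfect matching $M$ of $H$.

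*Step 1 of PEEL:* Let $t$ be the largest number with $z-tM\in C$. Record $(t,M)$ if $t>0$, and replace $z$ by $z-tM$. Stop if $z=0$.

*Step 2 of PEEL:* If some edges of $M$ have become zero, delete them, restore $M$ to a perfect matching of the support by augmenting paths, and go to Step 1.

*Step 3 of PEEL:* Otherwise some odd sets satisfy $\sigma_S(z)=0<\sigma_S(M)$. Draw fresh uniform weights $r_e\in\{1,\dots,A\}$ on the support. Among these sets, maximize $\sigma_S(M)$ and then minimize $r(\delta(S))$. Split at the chosen set. In each contraction, augment the inherited part of $M\setminus\delta(S)$ to a perfect matching and run PEEL. Glue the results.

All remaining choices follow fixed rules that do not look at the numerical values of $z$. In particular, $S$ is recovered from its cut edges as the side containing the first node of each component of the support. This side is odd because all components are even. By Lemma 2d), there are $O(k+n\log n)$ steps and augmentations.

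Call a vector *clean* if each of its slacks is zero or at least $\eta$. We claim that, with high probability, every vector produced by Step 1 is clean.

A triple of nodes selects a branch of the recursion: at each split, shrink the side containing at most one of the three. Every call lies on such a branch, and a branch has at most $k+n$ steps. Fix a triple, an index $j\le k+n$, and the weights $r$ to be used along the branch. Let $z_1,\dots,z_j$ be the first $j$ vectors produced on it, padded with zero vectors if it stops early. Call the list of their faces the *history* of $h$. The history determines all the matchings and contractions used.

For each history choose $u_j$, a sum of at most $k$ perfect matchings spanning $\operatorname{face}(z_j)$. Now work backward. The face of $z_{i+1}$ is contained in that of $z_i$ or, if a split intervenes, in that of the relevant contraction of $z_i$. In the first case let $u_i=u_{i+1}$. In the second, obtain $u_i$ by lifting each matching in $u_{i+1}$ with Lemma 2c). Thus $u_i\in\operatorname{face}(z_i)$ for all $i$. The vector $u=u_1$ depends only on the history and has integer entries in $[0,k]$.

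Suppose $h+u$ lies in the box. Since $\pi_H(u)=u$, replacing $h$ by $h+u$ adds $\eta u$ to the initial vector. By induction, step $i$ then uses the same $M$ and $t$ and produces $z_i+\eta u_i$. Indeed, this vector has exactly the same zero slacks as $z_i$, including one that prevents $t$ from increasing. So $h+u$ has the same history as $h$, and its $j$th vector $z_j+\eta u_j$ is clean.

The map $h\mapsto h+u$ is injective, because the image determines the history and hence $u$. It stays in the box for all but a fraction $k^2/A$ of the points. Hence the $j$th vector is clean with probability at least $1-k^2/A$. A union bound over triples and indices proves the claim.

It remains to carry out Steps 1 and 3 when the output $z-tM$ of Step 1 is clean. Let $t_0=\min_{e\in M}z_e$. For $0\le s\le t_0$ put
$$\psi(s)=\mu(z-sM)-\lambda(z-sM).$$
Then $\psi(s)=0$ for $s\le t$, and $\psi(s)\le-2(s-t)$ for $s>t$. Cleanness implies that $t=t_0$ or $t\le t_0-\eta$. By rounding the weights and using (F1), we can evaluate $\psi$ to within $\eta/\mathrm{poly}$ in $\tilde O(k)$ operations. One evaluation decides whether $t=t_0$. If not, binary search finds $s$ with
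$$\eta/(2n)\le s-t\le\eta/n.$$

An odd set with positive slack at $t$ still has positive slack at $s$. One with zero slack at $t$ has slack $-(s-t)\sigma_S(M)$ at $s$. Thus the minimum odd cuts of $z-sM$ are exactly the candidates of Step 3 with largest $\sigma_S(M)$, and every other odd cut is heavier by at least $\eta/n$.

Add $\eta r/(2nkA)$ to the weights. By the isolation lemma [15], with probability at least $1-k/A$ a unique candidate edge set minimizes $r$. It is now lighter than every other odd cut by at least $\eta/(2nkA)$, so one more rounded computation finds it. We then obtain $t=\sigma_S(z)/\sigma_S(M)$ exactly. Each step and each augmentation takes $\tilde O(k)$ operations, and the lemma follows. ∎

*Remark:* That random data separate an optimum from its competitors is familiar from smoothed analysis [3]. Here one perturbation serves an entire adaptive sequence of line searches, and the two halves cancel it exactly.

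### B. Dividing a Dense Vector into Sparse Ones

The next lemma follows the halving strategy of bipartite edge coloring [8], while controlling the odd cuts.

*Lemma 4:* Let $w\ge0$ be a small integer vector with at most $m$ edges in its support, and let $T$ be a set of at most $n$ edges. Let $p\geq1$ be the least power of two with $p\ge m/n$. In $\tilde O(mn)$ expected operations one can find nonnegative integer vectors $w_1,\dots,w_p$ with average $w$ such that each $w_j$

- has the same degrees as $w$ and agrees with $w$ on $T$;
- has $O(n\log^2n)$ edges in its support;
- satisfies $\mu(w_j)\ge\mu(w)-\Delta$, where $\Delta=\tilde O(n^2)$ does not depend on $w$.

*Proof:* We first describe one halving, which replaces $w$ by $w+d$ and $w-d$. Let $k$ be the size of the support and let $\kappa=\mu(w)$. If $k<n$ we take $d=0$. Otherwise we maintain an integer vector $d$, initially zero, with $|d|\le w$, $\deg d=0$, and $d=0$ on $T$. For each sign we also maintain a sequence of splits, initially empty. For a number $\nu=O(n\log^2n)$ specified below, the invariant is:

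($*$) Every piece of $w\pm d$ has minimum odd cut at least $\kappa$, and every cut used in a split has weight less than $\kappa+\nu$.

By Lemma 2a), the invariant implies $\mu(w\pm d)\ge\kappa-n\nu$.

*Directions.* For each sign, the pieces are the inner vertices of a tree whose leaves are the nodes of $V$. The tree edges represent the singleton cuts and the cuts used in splits. An edge $uv$ crosses exactly those on the tree path from $u$ to $v$.

Take a centroid decomposition of each tree. Each leaf has $O(\log n)$ centroid ancestors, and the lowest common centroid ancestor of $u$ and $v$ lies on their path. Call these common ancestors $c^+$ and $c^-$ in the two trees. Represent the edge $uv$, with $u<v$, by an auxiliary edge from $(u,c^+,c^-,\text{left})$ to $(v,c^+,c^-,\text{right})$. The auxiliary graph is bipartite, with at most $\nu=O(n\log^2 n)$ nodes.

The pair $(c^+,c^-)$ is constant along any auxiliary cycle. Put alternating signs on the cycle to obtain a vector $q$. In either tree, the path of each cycle edge consists of the two paths from its ends to the centroid, and these half-paths cancel in pairs. So adding $q$ to $d$ changes no degree and no cut used in a split.

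*Moves.* Call $e\notin T$ *free* if $|d_e|<w_e$. While there are at least $\nu$ free edges, find a cycle among any $\nu$ of them. Add $q$ or $-q$ to $d$ as many times as $|d|\le w$ permits. This move takes $\tilde O(n)$ operations, and at least one edge ceases to be free.

Choose the sign so that $\Phi=\sum_{w_e>0}d_e/w_e$ does not increase if it is positive and does not decrease otherwise. A move changes $\Phi$ by at most $2\nu$, so $|\Phi|\le2\nu$ throughout.

*Tests.* Make moves in blocks of $\lceil k/n\rceil$, and test ($*$) after each block, including a final incomplete one. To form the pieces, root the tree. Each edge joins two children of the top vertex of its path. The remaining weight at each child, whose total is known, forms one merged edge toward the parent. So the pieces have total size $O(k)$, and a test takes $\tilde O(k)$ operations by (F1).

If the test fails, apply binary search to the unit additions of the block. This finds a vector $d$ that passes, followed immediately by one that fails; no monotonicity is needed. The failing vector has an odd cut lighter than $\kappa$ in some piece. This cut is nontrivial in that piece, since moves preserve the trivial ones. At the passing vector it weighs less than $\kappa+\nu$. Return to the passing vector, split the piece at this cut, and rebuild the auxiliary graph. The invariant holds again.

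Fewer than $n$ blocks fail, since each causes a split. At most $n+1$ blocks succeed, since each complete one permanently removes $k/n$ free edges. A halving therefore takes $\tilde O(kn)$ operations.

At the end, all but $\nu+n$ edges of the support have $d_e=\pm w_e$. Since $|\Phi|\le2\nu$, the two signs occur equally often up to $O(\nu)$. Each of $w\pm d$ thus has at most $k/2+O(\nu)$ edges in its support.

Recurse to depth $\log_2p$. Level $i$ has $2^i$ vectors with supports of size $m/2^i+O(\nu)$, and costs $\tilde O(mn)$. The entries remain small, and each level lowers $\mu$ by at most $n\nu$. ∎

### C. Anchors

The vectors of Lemma 4 may violate odd cut constraints slightly. We repair them with a sparse vector held in reserve, which we call an *anchor*. A reserve is also used to absorb approximation error in the tree packing algorithm of [27, Section F.4].

*Lemma 5:* Let $x\in C$ have degree at most $\lambda$ and at most $m$ edges in its support. Let $a$ have degree at most $\lambda$, margin $\alpha=\lambda/\mathrm{poly}$, and $O(n\log^2n)$ edges in its support. With high probability, a decomposition of $x+a$ with $O(m\log^2n)$ terms can be found in $\tilde O(mn)$ operations.

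*Proof:* Let $H$ be the support of $a$. For a sufficiently small $\gamma=\lambda/\mathrm{poly}$, apply Lemma 4 to $w=\lfloor x/\gamma\rfloor$ with $T$ empty. Divide the support of $x$ into $p$ groups of at most $n$ edges. Let $x_j$ be $\gamma w_j/p$ plus the restriction of $x-\gamma w$ to the $j$th group.

Then $\sum x_j=x$. The degrees of $x_j$ are within $n\gamma$ of $\lambda(x)/p$, and $\mu(x_j)\ge\lambda(x)/p-\gamma(m+\Delta)$. By (2.1), every slack of $\pi_H(x_j)$ is at least $-O(\gamma(n^3+\Delta))$, and its entries outside $H$ are nonnegative. The vectors
$$z_j=\pi_H(x_j)+a/p$$
sum to $x+a$. For small enough $\gamma$, they have slack at least $\alpha/(2p)$ on all edges of $H$ and all nontrivial odd sets.

Since $H$ is a brick, every edge $e$ lies in a perfect matching $M_e\subseteq H+e$. Starting from a fixed perfect matching of $H$, one search finds $M_e$ in $\tilde O(n)$ operations. Put $\beta=\alpha/(4pn^3)$. For each $e\notin H$ with $0<(z_j)_e<\beta$, record and subtract $(z_j)_eM_e$. Together these subtractions lower any slack by at most $\alpha/(4p)$, and they leave the other entries outside $H$ unchanged.

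What remains has margin $\beta$ and $O(n\log^2 n)$ edges in its support. Lemma 3 decomposes it in $\tilde O(n^2)$ operations. Summing over the $p$ vectors proves the lemma. ∎

To construct an anchor we need a test for nontrivial odd sets of zero slack. A minimum odd cut does not suffice, because singletons always have zero slack.

*Lemma 6:* Let $y\ge0$ be a small regular integer vector whose support $H$ is connected and nonbipartite and has at most $m$ edges. With high probability, $\tilde O(m)$ operations find a nontrivial odd set with $\sigma_S(y)\le0$, if one exists.

*Proof:* Let $g$ be a half-integral vector supported on $H$, with $\deg g\geq0$ and $\|g\|_1<K=\mathrm{poly}$. Any odd cut of $Ky+g$ lighter than $K\lambda(y)$ is of the required kind. Conversely, a required set $S$ gives such a cut if $g(\delta(S))<0$. By (F1) and repetition, it suffices to achieve this with constant probability for a fixed required set $S$. We try two distributions for $g$.

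Let $c_v$ be the weight of $\delta(S)$ under $R_H\mathbf 1_v$, where $\mathbf 1_v$ is the unit vector at $v$. Each $c_v$ is half-integral. First take $g=h-R_H\deg h$, with $h$ uniform in $\{-1,1\}^H$. Then
$$g(\delta(S))=\sum_{uv\in H}h_{uv}\big(\mathbf 1[uv\in\delta(S)]-c_u-c_v\big).$$
This is negative with probability at least $1/4$, unless all coefficients vanish.

Suppose they all vanish. Then $y(\delta(S))=\lambda(y)\sum c_v$, so $\sum c_v\le1$. Also $\sum|c_v|>1$. Otherwise, take an edge $uv\in H\cap\delta(S)$; the vector $c$ would be supported on its ends, with values $1,0$ or $\frac12,\frac12$. The first case makes $S$ trivial, and the second disconnects $H$. Hence some three or fewer of the $|c_v|$ have sum greater than one.

Now take $g=R_Hb$, where $b_v=(1+\xi_v)/2$ with independent uniform signs $\xi_v$. With probability at least $1/16$, those chosen terms of $\sum\xi_vc_v$ are negative and the others have nonpositive sum. Then $g(\delta(S))=\frac12\sum c_v+\frac12\sum\xi_vc_v<0$. ∎

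*Lemma 7:* Let $y$ be a small integer vector with margin $1$ whose support $G$ has at most $m$ edges. With high probability, $\tilde O(mn)$ operations find a small integer vector with margin $1$ supported on $O(n\log^2n)$ edges of $G$.

*Proof:* We first find a sparse spanning brick $H\subseteq G$. Apply Lemma 4 to $(n\Delta+1)y$, with $T$ a spanning tree of $G$. Let $H$ be the support of $w_1$ and put $\lambda=\lambda(w_1)$.

Suppose $uv\in T$ lies in no perfect matching of $H$. By Tutte's theorem, some set $X$ containing $u$ and $v$ leaves at least $|X|$ odd components in $H-X$. Counting the weight entering $X$ gives
$$|X|(\lambda-\Delta)\le|X|\lambda-2(n\Delta+1),$$
a contradiction. So $H$ is elementary.

Process the nodes in turn, computing the class $X$ of the current node in (F4) by one search. If $|X|>1$, some edge of the brick $G$ joins two components of $H-X$. Add it to $H$ and repeat. Each addition refines the partition and destroys the class $X$, so there are fewer than $n$ additions. Finally, add a 3-connected spanning subgraph of $G$ with at most $3n$ edges, found in linear time [16]. Now $H$ is a brick with $O(n\log^2 n)$ edges.

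For each $e\in G$ find a perfect matching $M_e\subseteq H+e$ containing $e$. The regular vector $c=y-\sum_{e\in G\setminus H}y_eM_e$ is supported on $H$. Let $K=2\|c\|_1+1$, and for $D\subseteq G\setminus H$ put
$$a(D)=c+K\sum_{e\in H\cup D}M_e.$$
This is a small nonnegative integer vector with support $H\cup D$. Call $D$ *good* if $a(D)$ has margin $1$. Equivalently, every nontrivial odd set with $\sigma_S(c)\le0$ has $\sigma_S(M_e)>0$ for some $e\in H\cup D$. Supersets of good sets are good, and $G\setminus H$ is good because $y$ has margin $1$.

We claim that a minimal good set $D$ has at most $2n$ elements. Let $b$ be the sum of all perfect matchings of $H$. By (F3), $\sigma_S(b)>0$ for every nontrivial odd set. For a sufficiently small $\theta>0$ and for $\zeta\in R_+^D$, put
$$v(\zeta)=a(\emptyset)-\theta b+\sum_{e\in D}\zeta_eM_e.$$
This vector is positive on $H$, and it lies in $C$ when every $\zeta_e$ equals $K$. Choose a vertex $\zeta$ of the nonempty polyhedron $\{\zeta\ge0:v(\zeta)\in C\}$.

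The support of $\zeta$ is good. Indeed, if a nontrivial $S$ has $\sigma_S(M_e)=0$ for all $e$ in $H$ and in that support, then $\sigma_S(c)\ge\theta\sigma_S(b)>0$. By minimality, all coordinates of $\zeta$ are positive. So $\zeta$ is determined by $|D|$ independent equations $\sigma_S(v(\zeta))=0$. By standard uncrossing (see [23]), the odd cuts of zero slack at a point of $C$, restricted to its support, are spanned by the cuts of a laminar subfamily. Such a family has at most $2n$ members, which proves the claim.

To find a minimal good set, start with $D$ empty and a list $P$ of the edges in $G\setminus H$. While $D$ is not good, find by binary search the shortest prefix of $P$ whose union with $D$ is good. Move its last edge into $D$, and keep only the earlier edges in $P$. The final $D$ is minimal, since deleting any chosen edge leaves a subset of a set that is not good.

By the claim, this takes $O(n\log n)$ tests, each made with Lemma 6. All prefix sums of the $M_e$, restricted to $H$, can be stored beforehand in $\tilde O(mn)$ operations. Each test vector can then be formed in $\tilde O(m)$ operations. Return $a(D)$. ∎

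## IV. Computation of Shortest Link Schedules

In this section we prove Proposition 1.

### A. The Minimum Length

This part combines known tools.

*Lemma 8:* The value $\tau(f)$ can be computed by a deterministic strongly polynomial algorithm in $\tilde O(mn^2)$ operations. For integer demands at most $W$, it has denominator at most $n$ and can be computed in expected time $m\log^{O(1)}(nW)$.

*Proof:* Let $f[Q]$ be the total demand inside $Q\subseteq N$. Put $\rho(Q)=\max\{d(f),\,2f[Q]/(|Q|-1)\}$, with $\rho(Q)=d(f)$ for singletons. By Edmonds' theorem, $\tau(f)$ is the maximum of $\rho(Q)$ over odd $Q$ [12, Lemma 1]. This bounds the denominator. For integer demands, binary search with (F1) on the doubled vector locates $\tau(f)$ within $1/(2n^2)$, which identifies it.

In general, for $\lambda\ge d(f)$, join a new node $s$ to each $v\in N$ with weight $\lambda-f(\delta(v))$. The cut of a nonempty $Q\subseteq N$ has weight $\lambda|Q|-2f[Q]$. It is lighter than $\lambda$ exactly when $\lambda<\rho(Q)$. For $u,v\in N\cup\{s\}$, let $\rho_{uv}$ be the maximum of $\rho(Q)$ over sets separating them. The relation $\rho_{uv}\le\lambda$ then defines the $\lambda$-edge-connected classes.

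We have $\lambda\ge\tau(f)$ exactly when all classes not containing $s$ are even. In one direction, a set with a light cut is a union of such classes. In the other, root a Gomory–Hu tree at $s$; the subtree of a lowest odd class is an odd set with a light cut. So the numbers $\rho_{uv}$ determine $\tau(f)$.

For an arbitrary function on cuts, the ancestor tree of Cheng and Hu [5] gives the optimum for all pairs from one fewer single-pair optimizations than there are nodes. To maximize $\rho(Q)$ subject to $u\in Q$ and $v\notin Q$, use Newton's method. Start at $\lambda=d(f)$ and find a minimum cut between $\{s,v\}$ and $u$. If it is lighter than $\lambda$, raise $\lambda$ to $\rho(Q)$ and repeat. The size $|Q|$ strictly decreases, and only capacities at the source $\{s,v\}$ increase. The parametric flow algorithm [9] therefore performs the whole sequence in $\tilde O(mn)$ operations. ∎

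### B. The Schedule

Let $x_0\in C$ be the doubled vector for $\lambda=\tau(f)$. We decompose it in rounds, starting from $x=x_0$. Every packing constructed below has $O(m\log^2n)$ terms, with an absolute constant. Fix $B=\mathrm{poly}$ larger than this number. A round begins with a nonzero $x\in C$ and sets
$$\lambda=\lambda(x),\qquad\theta=\lambda/(2nB^2).$$

*Step 1 of a round: an approximate packing.* Arrange $V$ in a cycle, and join nodes at distance one or two. This artificial graph is 4-regular, and every nontrivial odd cut in it has at least six edges. For an arc of the cycle this is immediate. Any other set cuts at least four short edges, and it either cuts two long edges or cuts all $n$ short ones.

Let $a$ have weight $\theta/(2n)$ on each of these $2n$ edges, so that it has margin $\theta/(2n)$. Decompose $x+a$ by Lemma 5. Trim the result by Lemma 1a) to a packing $(t_i,M_i)$ of $x$ with loss at most $\theta$.

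*Step 2 of a round: the nearly vanishing slacks.* Put $y=\sum_{t_i\ge\theta}M_i$, a small nonzero integer vector in $C$. Then
$$\sigma(y)>0\ \Rightarrow\ \sigma(x)\ge\theta,\qquad\quad \sigma(y)=0\ \Rightarrow\ \sigma(x)\le nB\theta<\lambda/B. \tag{4.1}$$
The first implication follows as in Lemma 1b). The second holds because $x-\sum_{t_i\ge\theta}t_iM_i$ is nonnegative and has degree at most $B\theta$.

Split $y$ at nontrivial odd sets of zero slack until each piece has bipartite support or margin $1$. In a connected nonbipartite piece, use Lemma 6. In a disconnected nonbipartite piece, a smallest component together with one other node is such a set. This takes $\tilde O(mn)$ operations.

Let $\epsilon$ be the largest slack of $x$ among the edges outside the support of $y$ and the sets used in the splits, viewed as subsets of $V$. Take $\epsilon=0$ if there are none.

*Step 3 of a round: a more accurate packing.* If $n^5\epsilon>\theta$, keep the packing from Step 1. Otherwise replace it as follows.

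Restrict $x$ to the support of $y$, and split it at the same sets. In each piece all degrees are within $n^2\epsilon/2$ of $\lambda$. Correct them to $\lambda$ using (2.1). This is possible even in a bipartite piece, because the corresponding piece of $y$ is regular and has the same support. The corrected vector $\hat x$ is within $\ell_1$-distance $n^4\epsilon\le\theta/2$ of the piece of $x$, both before and after the restriction.

By (4.1), $\hat x$ is nonnegative, and it has margin $\theta/2$ if its support is nonbipartite. In the bipartite case, decompose it by (F5). Otherwise apply Lemma 7 to the piece of $y$, and scale the result to an anchor $a'$ of degree $\theta/(2n)$. All slacks of $a'$ are at most $\theta/2$, so $\hat x-a'\in C$. Lemma 5 now decomposes $\hat x$.

Trim these decompositions to packings of the restricted pieces, and glue them. If there were $\ell$ splits, Lemmas 1a) and 2b) give a packing of $x$ with value at least
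$$(\ell+1)(\lambda-n^4\epsilon)-\ell(\lambda+\epsilon)\ge\lambda-n^5\epsilon.$$
As in the proof of Lemma 4, the pieces have $O(n)$ nodes and $O(m)$ edges in all. So this step takes $\tilde O(mn)$ operations and yields $O(m\log^2n)$ terms.

*Step 4 of a round: subtraction.* We now have a packing with loss at most $\epsilon'=\min\{\theta,n^5\epsilon\}$. If $\epsilon=0$, it is a decomposition; output it and stop. Otherwise apply Lemma 1b) with $\epsilon'$, output the subtracted terms, and replace $x$ by $x^+$. Stop if $x^+=0$.

A round takes $\tilde O(mn)$ operations. We next bound the number of rounds. By Lemma 1b) and induction, every slack satisfies
$$\min\{\sigma(x_0),\lambda(x)/B\}\le\sigma(x)\le\sigma(x_0).$$
A slack smaller than $\lambda(x)/B$ therefore still has its original value. Let $\epsilon_j$ and $\lambda_j$ belong to a round $j$ other than the last. By (4.1), $\epsilon_j$ is a positive slack of $x_0$, and
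$$\epsilon_j\le\lambda_j,\qquad\lambda_{j+1}\le\min\{\lambda_j/2,\ Bn^5\epsilon_j\}. \tag{4.2}$$

For integer demands, every positive slack of $x_0$ is at least $1/n$, and $\lambda(x_0)\le mW$. By (4.2) there are $O(\log(nW))$ rounds.

For arbitrary demands, (4.2) shows that $\epsilon_j$ at least halves every $O(\log n)$ rounds. Each slack of $x_0$ is the inner product of $x_0$ with a vector in $\{-1,0,1\}^m$. A lemma of Goemans, given in [21], states that a sequence of positive inner products of this kind, each at most half its predecessor, has length $O(m\log m)$. So there are $O(m\log^2n)$ rounds.

Together with Lemma 8, these counts give both operation bounds. There are polynomially many randomized calls, so with high probability all succeed. We abandon a run that exceeds a suitable constant times its expected bound. At the end of a run we check that the output is a decomposition of $x_0$. Restarting after a failure gives a Las Vegas algorithm with the same expected bounds.

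Finally, the numbers derived from the demands are formed by additions, subtractions, and multiplications or divisions by integers of polynomial length. Every rounding has a polynomially bounded quotient and can be done by binary search. A polynomial number of such operations keeps the precision polynomial. This completes the proof of Proposition 1. ∎

## V. Variations

### A. Related Problems

Section IV-B applies to any rational point of the perfect matching polytope. If the coordinates have a polynomially bounded common denominator, it gives a Birkhoff–von Neumann decomposition in $\tilde O(mn)$ expected operations. For such points, the bound for general graphs thus matches the bipartite bound of [10] up to logarithms. The same bound holds for optimal fractional edge colorings of multigraphs with polynomially bounded multiplicities, where $m$ counts adjacent pairs.

For the end-to-end problem of [12], Proposition 1 speeds up the construction of the schedule once a routing is known. It does not speed up the choice of the routing.

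### B. Dependence on the Cut Algorithm

The preprints [20] and [26] enter only through (F1). One may instead use the deterministic almost-linear time algorithm of [1] for polynomially bounded weights, with the classical Gomory–Hu method on graphs smaller than a small fixed power of $n$. Part a), and part b) with polynomially bounded $W$, then hold with an extra factor $O(n^c)$ for any fixed $c>0$.

### C. Limitations

Our bounds count arithmetic operations rather than bit operations, and the durations can be long fractions even when the demands are small. Unlike the algorithm of [12], ours is randomized and may use more than $m+1$ matchings. It uses $\tilde O(m)$ of them for polynomially bounded integer demands and $\tilde O(m^2)$ in general. We have not obtained the bound $\tilde O(mn)$ deterministically, or for demands of arbitrary precision.

## References

[1] A. Abboud, R. Kyng, J. Li, D. Panigrahi, M. Probst Gutenberg, T. Saranurak, W. Yuan, and W. Yuan, "Deterministic almost-linear-time Gomory–Hu trees," in *Proc. IEEE FOCS*, 2025, pp. 659–666.

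[2] F. Barahona, "Fractional packing of T-joins," *SIAM J. Discrete Math.*, vol. 17, pp. 661–669, 2004.

[3] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, vol. 35, pp. 855–881, 2006.

[4] X. Chen, W. Zang, and Q. Zhao, "Densities, matchings, and fractional edge-colorings," *SIAM J. Optim.*, vol. 29, pp. 240–261, 2019.

[5] C. K. Cheng and T. C. Hu, "Ancestor tree for arbitrary multi-terminal cut functions," *Ann. Oper. Res.*, vol. 33, pp. 199–213, 1991.

[6] J. Edmonds, "Maximum matching and a polyhedron with 0,1-vertices," *J. Res. Nat. Bur. Standards*, vol. 69B, pp. 125–130, 1965.

[7] J. Edmonds, L. Lovász, and W. R. Pulleyblank, "Brick decompositions and the matching rank of graphs," *Combinatorica*, vol. 2, pp. 247–274, 1982.

[8] H. N. Gabow, "Using Euler partitions to edge color bipartite multigraphs," *Int. J. Comput. Inform. Sci.*, vol. 5, pp. 345–355, 1976.

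[9] G. Gallo, M. D. Grigoriadis, and R. E. Tarjan, "A fast parametric maximum flow algorithm and applications," *SIAM J. Comput.*, vol. 18, pp. 30–55, 1989.

[10] A. Goel, M. Kapralov, and S. Khanna, "Perfect matchings in $O(n\log n)$ time in regular bipartite graphs," *SIAM J. Comput.*, vol. 42, pp. 1392–1404, 2013.

[11] M. Grötschel, L. Lovász, and A. Schrijver, "The ellipsoid method and its consequences in combinatorial optimization," *Combinatorica*, vol. 1, pp. 169–197, 1981.

[12] B. Hajek and G. Sasaki, "Link scheduling in polynomial time," *IEEE Trans. Inform. Theory*, vol. 34, pp. 910–917, 1988.

[13] L. Lovász, "Matching structure and the matching lattice," *J. Combin. Theory Ser. B*, vol. 43, pp. 187–222, 1987.

[14] L. Lovász and M. D. Plummer, *Matching Theory*. Amsterdam: North-Holland, 1986.

[15] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, vol. 7, pp. 105–113, 1987.

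[16] H. Nagamochi and T. Ibaraki, "A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph," *Algorithmica*, vol. 7, pp. 583–596, 1992.

[17] R. G. Ogier, "A decomposition method for optimal link scheduling," in *Proc. 24th Allerton Conf.*, 1986, pp. 822–823.

[18] M. W. Padberg and M. R. Rao, "Odd minimum cut-sets and $b$-matchings," *Math. Oper. Res.*, vol. 7, pp. 67–80, 1982.

[19] M. W. Padberg and L. A. Wolsey, "Fractional covers for forests and matchings," *Math. Programming*, vol. 29, pp. 1–14, 1984.

[20] M. Probst Gutenberg and W. Yuan, "Deterministic Gomory–Hu trees in polylog maxflows," arXiv:2612.34901, 2026.

[21] T. Radzik, "Newton's method for fractional combinatorial optimization," in *Proc. IEEE FOCS*, 1992, pp. 659–669.

[22] A. Schrijver, "Short proofs on the matching polyhedron," *J. Combin. Theory Ser. B*, vol. 34, pp. 104–108, 1983.

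[23] O. Svensson and J. Tarnawski, "The matching problem in general graphs is in quasi-NC," in *Proc. IEEE FOCS*, 2017, pp. 696–707.

[24] R. E. Tarjan, *Data Structures and Network Algorithms*. Philadelphia: SIAM, 1983.

[25] V. V. Vazirani, "An extension of the Birkhoff–von Neumann theorem to non-bipartite graphs," arXiv:2010.05984, 2020.

[26] A. Wice, "Maximum flow and minimum-cost flow in near-linear time," arXiv:2612.21496, 2026.

[27] "A theory of collective communications," arXiv:2612.45381.
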